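# Growth curves: a short proof of the uniform rates for the two-stage kernel estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the almost sure uniform rates of Boularan, Ferré and Vieu (1994) for the mean and individual components of a growth curve model. It uses one Chernoff bound and one supermartingale.

The theorem is false under its printed hypotheses alone, so we add three conditions: boundedness of the design density and mean curve (automatic for compactly supported kernels), a second moment for the slopes of the curves, and exponential moments. For the individual component, the kernel must also have compact support or the heights must be bounded. Examples show that none of these conditions can be dropped. The rates and bandwidth ranges are the original ones. A variant needs only moments of order $p>2$, with restricted bandwidths and a condition on the kernel tail.

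*AMS Subject Classification:* Primary 62G08; secondary 62G20, 60F15

*Key words:* Growth curves; kernel smoothing; law of the iterated logarithm; two-stage procedure; uniform convergence

## 1. Introduction

When several subjects are followed over time, their pooled measurements describe the population and their residuals describe each subject. Boularan, Ferré and Vieu (1994), hereafter BFV, made this precise in the model

$$Y=m_1(T)+m_2(T)+\text{error},\tag{1.1}$$

where $m_1$ is fixed and $m_2$ is a centred random curve. Their main result, Theorem 1, gives almost sure uniform rates for kernel estimates of both components. This is the result we reprove. Their $L_1$, $L_2$ and cross-validation theorems are not treated.

The proof in BFV separates the numerator and denominator of the estimate, following Collomb (1984), and imports three uniform convergence results from Györfi et al. (1989). It attributes a uniform iterated logarithm bound to the strong law of large numbers. Einmahl and Mason (2005) prove sharp bounds for a numerator and a denominator built from identically distributed pairs, using entropy estimates and Talagrand's inequality.

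For longitudinal data, the closest work is that of Li and Hsing (2010), who study local linear estimates through the oscillations of a weighted empirical process. They allow rough curves, and obtain a logarithm where BFV have an iterated logarithm. The same holds for Zhang and Wang (2016) and, in probability, for Im and Jeon (2026). Berger et al. (2023) remove the logarithm in expectation for a fixed common design, by chaining.

We do not estimate the numerator and denominator separately. With nonnegative weights $K_i$ of positive sum,

$$\frac{\sum K_iZ_i}{\sum K_i}<m(t)+\delta\quad\Longleftrightarrow\quad\sum K_i\,(Z_i-m(t)-\delta)<0.\tag{1.2}$$

The last sum has a negative drift. A single Chernoff bound for it handles the bias, the noise and the random denominator together, and serves for both stages. The iterated logarithm comes from integrating a scalar supermartingale over the ages. No density estimation theorem, chaining, Bernstein or Talagrand inequality, or limit theorem in function spaces is needed. Beyond elementary inequalities and the Borel–Cantelli lemmas, we use only the scalar strong law and the almost sure boundedness of nonnegative supermartingales.

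The ingredients are not new. Device (1.2) is familiar from M-estimation (Huber, 1964; Catoni, 2012), and exponential moment methods for kernel regression appear in Louani (1999) and Mokkadem et al. (2008). Uniformity in the bandwidth is the theme of Einmahl and Mason (2005). The supermartingale is a variant of that of Delyon (2009), mixed as in Robbins and Siegmund (1970); see Janz (2026) for mixtures in Hilbert space. The statement of our Lemma 2 also follows from the Hilbert space law of the iterated logarithm (Ledoux and Talagrand, 1991, Chapter 8). The splitting of the second-stage error is taken from BFV. Our contribution is the short route through these ideas, together with the corrected hypotheses.

Section 2 defines the estimates and Section 3 states the results. Section 4 shows why hypotheses must be added. The proofs, in Section 5, do not depend on Section 4.

## 2. Kernel estimates

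For $i,j\ge1$, let

$$Y_i^j=m_1(t_i^j)+m_2^j(t_i^j)+\varepsilon_i^j.\tag{2.1}$$

The curves $m_2^j$ are independent copies of a random function $m_2$ with $Em_2(t)=0$. The pairs $(t_i^j,\varepsilon_i^j)$ are independent of one another and of the curves. Each age $t_i^j$ has density $f$, and $E(\varepsilon_i^j\mid t_i^j)=0$. The errors need not be identically distributed.

The sample of size $N=\sum_{j\le J}n_j$ consists of the observations with $j\le J$ and $i\le n_j$. Put $n=N/J$. The numbers $J$, $n_j$ and the bandwidths $h$, $h_j$ are nonrandom functions of $N$. We let $N$ tend to infinity through any set of integers, with $J\to\infty$.

With the convention $0/0=0$, the estimates are

$$\hat m_1(t)=\frac{\sum_{j,i}Y_i^jK((t-t_i^j)/h)}{\sum_{j,i}K((t-t_i^j)/h)},\qquad \hat m_2^j(t)=\sum_{i\le n_j}W_i(t)\,\bigl(Y_i^j-\hat m_1(t_i^j)\bigr),\tag{2.2}$$

where, for the individual $j$ under study,

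$$W_i(t)=K((t-t_i^j)/h_j)\Big/\sum_{l\le n_j}K((t-t_l^j)/h_j).$$

## 3. Asymptotic properties

We first list the assumptions of BFV. The function $w$ is a bounded weight with compact support $S$.

$$m_1,\ m_2^j\text{ and }f\text{ are twice continuously differentiable.}\tag{3.1}$$

$$\inf_S f>\xi>0.\tag{3.2}$$

$$K\text{ is a symmetric Hölder continuous density with finite second moment.}\tag{3.3}$$

$$h\to0,\qquad \frac{Nh}{\log N}\to\infty,\qquad \max_{j\le J}\frac{|n_j-n|}{n}=\mathrm o(h^2).\tag{3.4}$$

For the second stage, $j$ is fixed and

$$h_j\to0,\qquad \frac{n_jh_j}{\log n_j}\to\infty,\qquad h=\mathrm o(h_j),\qquad \frac{\log J}{J}=\mathrm O(\min\{h,h_j^4\}).\tag{3.5}$$

BFV also assume that the conditional second moments of the heights are finite and continuous. This is not enough, and we replace it by the conditions below.

Let $D=\{f>0\}$. If $K$ has compact support, $D$ may instead be any open subset of $\{f>0\}$ containing $S$. Write $\|g\|=\sup_D|g|$.

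**(A)** $\|f\|$ and $\|m_1\|$ are finite.

**(B)** $E\int_{S'}m_2'(s)^2\,\mathrm ds<\infty$ for some open set $S'\supset S$.

**(C)** For some $a>0$, both $Ee^{2a\|m_2\|}$ and $\sup_{i,j}\sup_{s\in D}E(e^{2a|\varepsilon_i^j|}\mid t_i^j=s)$ are finite.

**(D)** Either $K$ has compact support, or the $|Y_i^j|$ are bounded by a constant.

**Remark 1.** Condition (A) is automatic if $f$ has compact support. It is also automatic, with $D$ bounded, if $K$ has compact support.

**Theorem 1.** (i) *Under* (3.1)–(3.4) *and* (A)–(C),

$$\sup_t|\hat m_1(t)-m_1(t)|\,w(t)=\mathrm O\left(h^2+\sqrt{\frac{\log N}{Nh}}+\sqrt{\frac{\log\log J}{J}}\right),\quad\text{a.s.}\tag{3.6}$$

(ii) *If* (3.5) *and* (D) *also hold, then*

$$\sup_t|\hat m_2^j(t)-m_2^j(t)|\,w(t)=\mathrm O\left(h_j^2+\sqrt{\frac{\log n_j}{n_jh_j}}\right),\quad\text{a.s.}\tag{3.7}$$

These are the conclusions of BFV, over their whole range of bandwidths. Heavier tails can be allowed on a smaller range.

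**Theorem 2.** *Let $p>2$ and $\theta>2/p$. Assume* (3.1)–(3.4), (A) *and* (B), *and suppose that $E\|m_2\|^p$ and $\sup_{i,j}\sup_{s\in D}E(|\varepsilon_i^j|^p\mid t_i^j=s)$ are finite.*

(i) *If $Nh\ge N^\theta$, then* (3.6) *holds.*

(ii) *If moreover* (3.5) *holds, $n_jh_j\ge n_j^\theta$, and $\sup_{|u|\ge\eta/h_j}K(u)=\mathrm O(N^{-2})$ for every $\eta>0$, then* (3.7) *holds.*

The last condition is met by every compactly supported kernel. It is met by the Gaussian kernel when $h_j^2\log N\to0$.

The examples below show that none of (A)–(D) can be deleted from Theorem 1. We do not claim that (A) and (B) are the weakest possible conditions. The requirements on the errors, however, are exact in the following sense. Take zero curves, bounded design densities, and identically distributed errors of finite variance, independent of the ages. Then (3.6) holds for all kernels, designs and bandwidths allowed by BFV if and only if the errors have an exponential moment. Likewise, (3.7) holds for all of them if and only if the errors are bounded.

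## 4. Illustrations

Each example satisfies the printed assumptions of BFV. We take $S=[-\frac12,\frac12]$ and $w=1_S$. Unless stated otherwise, $m_1$, $m_2$ and the errors vanish, $f$ is standard normal, and $K$ is smooth and compactly supported with $K(0)>0$. Nonzero errors are identically distributed and independent of the ages, with finite variance.

**Example 1: condition (A).** Take $K$ Gaussian, $f$ Cauchy, $m_1(s)=\exp(s^4)$, $n_j=1$ and $h=N^{-1/5}$. Almost surely, for large $N$, some age $T$ has $|T|\ge N^{1/2}$. Hence $\hat m_1(0)\ge N^{-1}\exp(T^4-T^2/(2h^2))\to\infty$.

**Example 2: condition (B).** Choose disjoint intervals in $S$. In the $k$th, place $4^{J_k}$ disjoint smooth bumps of height 1, where $J_k=8^k$. A curve chooses level $k\ge1$ with probability $2^{-k}$, and is the sum of the bumps of that level with independent random signs. It is smooth, centred and bounded by 1.

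With probability tending to 1, at least $4^k/2$ of the first $J_k$ curves have level $k$, and some bump has a positive sign in all of these. At its peak, the average curve is at least $J_k^{-1/3}/2$.

Take $J=J_k$, $n_j=n$ and $h=N^{-1/5}$. As $n\to\infty$ with $k$ fixed, $\hat m_1$ converges in probability to the average curve at each peak. So if $n$ grows fast enough with $k$, the error exceeds $J^{-1/3}/4$ with probability tending to 1, while the rate in (3.6) is $\mathrm o(J^{-1/3})$.

**Example 3: condition (C).** Let $n_j=1$, and suppose that the errors have no exponential moment. Then $\sum_k2^kP(|\varepsilon|>ck)=\infty$ for every $c>0$. We can therefore choose $\ell_k\to\infty$, with $\ell_k\le k$, such that

$$\sum_k2^kP(|\varepsilon|>k\ell_k^2)=\infty.\tag{4.1}$$

Put $h=k\ell_k^22^{-k}$ for $2^k\le N<2^{k+1}$. The rate in (3.6) is then $\mathrm O(1/\ell_k)$.

Let $\Delta_N$ be the denominator of $\hat m_1$ at $t_1^N$. Since $Ee^{\Delta_N}\le e^{\mathrm O(Nh)}$, we have $\Delta_N=\mathrm O(k\ell_k^2)$ a.s. For $2^k<N<2^{k+1}$, the numerators at $t_1^N$ for sample sizes $N$ and $N-1$ differ by $K(0)\varepsilon_1^N$. Thus (3.6) would give $\varepsilon_1^N1(t_1^N\in S)=\mathrm O(k\ell_k)$ along these $N$. This contradicts (4.1), by the second Borel–Cantelli lemma.

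**Example 4: condition (D).** Let the errors have any unbounded law, for instance the normal law. We arrange that $\hat m_1$ equals one huge error on a distant interval to which the second stage gives weight.

Let $\varphi$ be a smooth symmetric density, positive exactly on $(-1,1)$. Take $K(u)$ proportional to

$$\sum_{k\ge1}2^{-k}u_k^{-2}\{\varphi(u-u_k)+\varphi(u+u_k)\},\qquad u_1=10,\quad u_{k+1}\ge4u_k.$$

The density $f$ will consist of smooth bumps of height at most 1 and total mass at most $\frac12$, plus a multiple of $\varphi$. We construct the bumps and the $u_k$ by induction.

Given $u_k$, put $\delta=u_k^{-2}$ and $h_1=1/k$. Place a bump of mass $\pi_k>0$ on $I_k=u_k/k+[-\delta/4,\delta/4]$. If a proportion at least $\pi_k/4$ of the ages of individual 1 lie in $I_k$, their weights $W_i(0)$ sum to at least some $\omega>0$ that does not depend on later choices. Choose $x$, $R$ and an integer $\Lambda$ with

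$$\omega x\ge2kE|\varepsilon|+1,\qquad R\,P(|\varepsilon|>x)\ge2k,\qquad \Lambda\ge kR^2.$$

For $1\le l\le\Lambda$, set $h^{(l)}=\delta(1+l/\Lambda)$ and $I_{k,l}=I_k+h^{(l)}u_{k+1}$.

Take $u_{k+1}$ very large. Then $I_{k+1}$ will lie at least 1 to the right of all the intervals built so far. Moreover, for $s\in I_k$, the ratio $|s-s'|/h^{(l)}$ is:

- at most $\frac12$ if $s'\in I_k$;
- between $u_k+1$ and $u_{k+1}-1$ if $s'$ lies in $[-1,1]$ or in an earlier interval;
- within $\frac12$ of $u_{k+1}(\Lambda+l')/(\Lambda+l)$ if $s'\in I_{k,l'}$.

Among these $s'$, therefore, $K((s-s')/h^{(l)})>0$ exactly when $s'\in I_{k,l}$.

Now take $J\ge\Lambda$ very large. Give each $I_{k,l}$ mass $R/(\Lambda J^2)$, and require all later bumps to have total mass at most $1/(kJ^2)$. At sample size $N=J(J+l)$, use $n_j=J+l$ and $h=h^{(l)}$. Conditions (3.4) and (3.5) hold if $J$ grows fast enough with $k$.

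With probability $1-\mathrm O(1/k)$, the observations with $j\le J$ and $i\le2J$ have the following properties:

- no age lies in a later bump, and no $I_{k,l}$ contains two ages;
- individual 1 has at least $\pi_kJ/2$ of its first $J$ ages in $I_k$;
- some observation with $j\ge2$ and $i\le J$ has its age in some $I_{k,l}$ and an error exceeding $x$ in absolute value.

Let $\varepsilon^*$ be the error of the first such observation. At the corresponding size $N=J(J+l)$, we have $\hat m_1=\varepsilon^*$ on $I_k$. Thus $\hat m_2^1(0)$ is a linear combination of errors whose absolute coefficients sum to at most 2, and $\varepsilon^*$ has coefficient at most $-\omega$.

Given the ages and the index of $\varepsilon^*$, every other error has absolute mean at most $E|\varepsilon|$. By Markov's inequality, $|\hat m_2^1(0)|\ge\omega x-2kE|\varepsilon|\ge1$ with probability $1-\mathrm O(1/k)$. So $|\hat m_2^1(0)|\ge1$ for infinitely many $N$ almost surely, and (3.7) fails.

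## 5. Proofs of theorems

Choose $\eta>0$ so that the closed $2\eta$-neighbourhood of $S$ lies in $D\cap S'$ and $f>\xi$ on it. Let $U$ be the closed $\eta$-neighbourhood of $S$. Since $w$ is bounded, it is enough to bound the errors on $S$.

Let $L$ and $\alpha\in(0,1]$ be the Hölder constant and exponent of $K$. For $u\ge0$, we have $K\ge K(u)/2$ on an interval of length $(K(u)/2L)^{1/\alpha}$ to the right of $u$. The second moment condition then bounds $(1+u)^2K(u)^{1+1/\alpha}$. Hence

$$K(u)=\mathrm O((1+|u|)^{-\alpha}),\qquad \kappa=\sup K<\infty.\tag{5.1}$$

**Lemma 1.** *Assume* (3.1)–(3.3) *and $\|f\|<\infty$. Let $(T_i,Z_i)$, $1\le i\le\nu$, be independent pairs, each $T_i$ having density $f$. Put $\mu(s)=\nu^{-1}\sum E(Z_i\mid T_i=s)$. Suppose that $m$ is twice continuously differentiable, $a>0$, and*

$$\frac1\nu\sum_iE\bigl((1+Z_i^2)e^{a|Z_i|}\mid T_i=s\bigr)\le A\ \text{ on }D,\qquad |\mu-m|\le\beta\ \text{ on }U.\tag{5.2}$$

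*For $b>0$, write*

$$K_i=K((t-T_i)/b),\qquad \lambda=\sqrt{\log\nu/(\nu b)},\qquad r=b^2+\lambda+\beta.$$

*There are $c,C>0$, depending only on $A,m,f,K,S,D,\xi,\eta$, with the following property. With probability at least $1-C\nu^{-2}$, for all $t\in S$ and all $b$ with $r\le c$ and $\lambda\le ca$,*

$$\sum K_i\ge\frac12\qquad\text{and}\qquad\left|\frac{\sum K_iZ_i}{\sum K_i}-m(t)\right|\le Cr.\tag{5.3}$$

**Proof.** We may assume that $\nu$ is large. Call $(t,b)$ admissible if $t\in S$, $r\le c$ and $\lambda\le ca$. Put $d=1+10/\alpha$ and $q=2d+2$.

A constant $B$ is chosen below. We then take $c\le\min(1,1/B,1/\kappa)$ so small that, for admissible pairs, almost surely only the $T_i\in D$ receive weight, and $\int K(u)f(t+bu)\,\mathrm du\ge\xi/2$. The constants $C_1$ and $C_2$ below do not depend on $B$.

*One admissible pair.* For either choice of sign, let

$$V_i=\pm(Z_i-m(t))-Br,\qquad \Sigma=\sum K_iV_i.$$

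Apply $e^x\le1+x+x^2e^{|x|}$ to $x=\lambda K_iV_i$. Since $Br\le1$ and $\lambda\kappa\le\min(1,a)$, the last term is at most a constant times $\lambda^2K_i(1+Z_i^2)e^{a|Z_i|}$. Independence, the inequality $1+y\le e^y$ and (5.2) give

$$Ee^{\lambda\Sigma}\le\exp(\lambda E\Sigma+C_1\nu b\lambda^2).\tag{5.4}$$

Next, whenever $K(v/b)>0$,

$$\bigl(\mu(t+v)-m(t)\bigr)f(t+v)=m'(t)f(t)v+\mathrm O(v^2+\beta).$$

For $|v|\le\eta$, this follows from Taylor's formula. For $|v|>\eta$, it holds because the left side is bounded. Put $v=bu$ and integrate against $K(u)$. The linear term vanishes by symmetry, so

$$E\Sigma\le\nu b\,r\,(C_2-B\xi/2).$$

Choose $B=2(C_1+C_2+q)/\xi$. As $r\ge\lambda$ and $\nu b\lambda^2=\log\nu$, (5.4) becomes $Ee^{\lambda\Sigma}\le\nu^{-q}$. Therefore

$$P(\Sigma>-1)\le e\,\nu^{-q}.\tag{5.5}$$

*All admissible pairs.* These lie in $S\times[1/\nu,1]$. Cover this set by $\mathrm O(\nu^{2d})$ squares of side $\nu^{-d}$, and select an admissible pair $(t',b')$ in each square that contains one. By (5.5) and Markov's inequality, with probability $1-\mathrm O(\nu^{-2})$,

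$$\Sigma\le-1\ \text{ for every selected pair and both signs},\qquad \sum_{T_i\in D}(1+|Z_i|)\le\nu^3.\tag{5.6}$$

Let $(t,b)$ be admissible and in the same square as $(t',b')$. For any real $s$, put $u=(t-s)/b$, $u'=(t'-s)/b'$ and $y=\min(|u|,|u'|)$. Then $|u-u'|\le\nu^{1-d}(1+y)$. Multiplying the Hölder bound by (5.1) gives

$$|K(u)-K(u')|^2=\mathrm O\bigl(|u-u'|^\alpha(1+y)^{-\alpha}\bigr)=\mathrm O(\nu^{-10}).$$

On the event (5.6), replacing the weights at $(t',b')$ by the weights $K_i$ at $(t,b)$ thus changes $\Sigma$ by $\mathrm O(\nu^{-2})$. With $r'$ denoting the value of $r$ at $b'$, we obtain

$$\sum K_i\bigl\{\pm(Z_i-m(t'))-Br'\bigr\}\le-\tfrac12.$$

Adding the two inequalities gives $\sum K_i\ge1/(2Br')\ge\frac12$. Dividing by $\sum K_i$ shows that the weighted mean is within $Br'$ of $m(t')$. Finally, $r'\le4r$ and $|m(t)-m(t')|=\mathrm O(1/\nu)=\mathrm O(r)$. This proves (5.3). ∎

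**Lemma 2.** *Let $X_1,X_2,\dots$ be independent, identically distributed, continuous random functions on $U$. Suppose that $E\int_UX_1^2<\infty$ and that $EX_1(s)=0$ for almost every $s$. Then $G_J=\sum_{j\le J}X_j$ satisfies*

$$\int_U|G_J|=\mathrm O(\sqrt{J\log\log J}),\quad\text{a.s.}$$

**Proof.** For every real $x$, we have $e^{x-x^2}\le1+x+x^2$. Indeed, $e^x\le1+x+x^2$ for $x\le1$, and the left side is at most 1 for $x\ge1$.

Put $Q_J(s)=\sum_{j\le J}\{X_j(s)^2+EX_j(s)^2\}$. The inequality shows that $\exp(\lambda G_J(s)-\lambda^2Q_J(s))$ is a supermartingale in $J$, for every real $\lambda$ and almost every $s$. Let $\sigma$ be the uniform probability on $U$. Then

$$M_J=\sum_{k\ge1}k^{-2}\int\cosh(2^{-k}G_J)\exp(-4^{-k}Q_J)\,\mathrm d\sigma$$

is a nonnegative supermartingale, so $M_*=\sup_JM_J$ is finite a.s. By $e^{|x|}\le2\cosh x$ and Jensen's inequality, for all $J$ and $k$,

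$$\int|G_J|\,\mathrm d\sigma\le2^{-k}\int Q_J\,\mathrm d\sigma+2^k\log(2k^2M_*).$$

The strong law gives $\int Q_J\,\mathrm d\sigma=\mathrm O(J)$ a.s. Take $2^k$ within a factor 2 of $\sqrt{J/\log\log J}$. ∎

**Proof of Theorem 1(i).** Lemma 2 applies to the curves $m_2^j$. By (B), it also applies to their derivatives. These are centred almost everywhere, because their means integrate to zero over every interval in $U$.

Each point of $U$ lies in an interval of length $\eta$ contained in $U$. Hence $\sup_U|g|\le\eta^{-1}\int_U|g|+\int_U|g'|$ for continuously differentiable $g$, and so

$$\sup_U\Bigl|\frac1J\sum_{j\le J}m_2^j\Bigr|=\mathrm O\left(\sqrt{\frac{\log\log J}{J}}\right),\quad\text{a.s.}\tag{5.7}$$

By the strong law, $J^{-1}\sum_{j\le J}e^{2a\|m_2^j\|}$ is bounded a.s. Condition on a sequence of curves with these two properties.

The $N$ pairs $(t_i^j,Y_i^j)$ are now independent. Since $n_j\le2n$ for large $N$, conditions (A) and (C) give the first part of (5.2), with $A$ independent of $N$. Also

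$$\mu-m_1=\frac1J\sum_{j\le J}m_2^j+\frac1J\sum_{j\le J}\frac{n_j-n}{n}\,m_2^j.$$

By (5.7) and (3.4), the second part of (5.2) holds with $m=m_1$ and $\beta=\mathrm O(\sqrt{\log\log J/J}+h^2)$. Lemma 1 with $\nu=N$ and $b=h$, followed by the Borel–Cantelli lemma, gives (3.6). ∎

**Proof of Theorem 1(ii).** Put $Z_i=m_2^j(t_i^j)+\varepsilon_i^j$ and $\rho=h_j^2+\sqrt{\log n_j/(n_jh_j)}$. By (2.2),

$$\hat m_2^j(t)-m_2^j(t)=\Bigl\{\sum_iW_i(t)Z_i-m_2^j(t)\Bigr\}+\sum_iW_i(t)\,(m_1-\hat m_1)(t_i^j).\tag{5.8}$$

Given the curves, apply Lemma 1 to the first $\nu$ pairs $(t_i^j,Z_i)$, with $m=m_2^j$ and $\beta=0$. Almost surely, its conclusion holds for all large $\nu$ and all admissible $b$ at once. We may therefore take $\nu=n_j$, which tends to infinity, and $b=h_j$. The first term of (5.8) is $\mathrm O(\rho)$ uniformly on $S$.

Part (i) also holds with $U$ in place of $S$. Its rate is $\mathrm O(\rho)$, because $n_j\sim n$ and (3.5) gives

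$$h^2=\mathrm O(h_j^2),\qquad \frac{\log\log J}{J}=\mathrm O(h_j^4),\qquad \frac{\log N}{Nh}=\mathrm O\left(\frac{\log n+\log J}{n\log J}\right)=\mathrm O\left(\frac{\log n}{n}\right).$$

The $W_i(t)$ are nonnegative with sum 1. Hence the ages in $U$ contribute $\mathrm O(\rho)$ to the second term of (5.8).

It remains to treat the ages outside $U$. If $K$ has compact support, they have weight zero for large $N$. Otherwise all ages lie in $D$ and the heights are bounded, so $m_1-\hat m_1$ is bounded at the ages. Apply Lemma 1 as above, with responses $1(t_i^j\notin U)$, $m=0$ and $\beta=0$. It shows that the ages outside $U$ have total weight $\mathrm O(\rho)$, uniformly on $S$. This proves (3.7). ∎

**Proof of Theorem 2.** We add a truncation of the usual kind (cf. Mack and Silverman, 1982). Note that $\theta<1$, since $h\to0$, and choose $\gamma\in(1/p,\theta/2)$. The variables

$$H_i^j=\|m_1\|+\|m_2^j\|+|\varepsilon_i^j|\,1(t_i^j\in D)$$

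have uniformly bounded $p$th moments, and $\sum_{i,j}(ij)^{-p\gamma}<\infty$. So almost surely $H_i^j\le(ij)^\gamma$, with finitely many exceptions.

Put $M=(2\nu)^\gamma$ in the first stage and $M=(j\nu)^\gamma$ in the second. For large $\nu$, replacing each response $Z$ by $Z1(|Z|\le M)$ changes none of the weighted means to which Lemma 1 was applied.

Given the curves, the averaged conditional $p$th moments of the responses are bounded on $D$, by the strong law. The truncated responses therefore satisfy (5.2) with $a=1/M$, with $A$ bounded, and with $\beta$ increased by $\mathrm O(M^{1-p})=\mathrm O(\nu^{-1/2})=\mathrm O(\lambda)$. Moreover, $\lambda/a\to0$ when $\nu b\ge\nu^\theta$.

The constants of Lemma 1 do not depend on $a$ or $\beta$. The preceding proofs thus apply, with $\|m_2^j\|^p$ in place of $e^{2a\|m_2^j\|}$, except for the ages outside $U$ in (5.8).

These ages matter only if $K$ has unbounded support. In that case $|m_1-\hat m_1|=\mathrm O(N^\gamma)$ at all the ages. By the first inequality of (5.3) and the assumption on $K$, each age outside $U$ has weight $\mathrm O(N^{-2})$. Their total contribution is $\mathrm O(N^{\gamma-1})=\mathrm O(N^{-1/2})=\mathrm O(\rho)$. ∎

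## References

Berger, M., P. Hermann and H. Holzmann (2023). From dense to sparse design: optimal rates under the supremum norm for estimating the mean function in functional data analysis. arXiv:2306.04550.

Boularan, J., L. Ferré and P. Vieu (1994). Growth curves: a two-stage nonparametric approach. *J. Statist. Plann. Inference* **38**, 327–350.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* **48**, 1148–1185.

Collomb, G. (1984). Propriétés de convergence presque complète du prédicteur à noyau. *Z. Wahrsch. verw. Gebiete* **66**, 441–460.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* **14**, 752–779.

Einmahl, U. and D.M. Mason (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33**, 1380–1403.

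Györfi, L., W. Härdle, P. Sarda and P. Vieu (1989). *Nonparametric Curve Estimation from Time Series.* Springer, Berlin.

Huber, P.J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Im, C.J. and J.M. Jeon (2026). Functional principal component analysis for manifold-indexed data. arXiv:2606.31465.

Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces.* Springer, Berlin.

Li, Y. and T. Hsing (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* **38**, 3321–3351.

Louani, D. (1999). Some large deviations limit theorems in conditional nonparametric statistics. *Statistics* **33**, 171–196.

Mack, Y.P. and B.W. Silverman (1982). Weak and strong uniform consistency of kernel regression estimates. *Z. Wahrsch. verw. Gebiete* **61**, 405–415.

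Mokkadem, A., M. Pelletier and B. Thiam (2008). Large and moderate deviations principles for kernel estimators of the multivariate regression. *Math. Methods Statist.* **17**, 146–172.

Robbins, H. and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* **41**, 1410–1429.

Zhang, X. and J.-L. Wang (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281–2321.
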